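# How many moments does a mixture of linear classifiers need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ linear classifiers over Gaussian inputs in $\mathbb R^n$ can be recovered from its moments, provided that the classifiers are separated by some $\Delta>0$. Chen, De and Vijayaraghavan gave two algorithms for this task, using moments of order $O(k)$ and $O(\Delta^{-2}\log k)$. We show that the order actually needed is, up to absolute constants,
$$L=\min\Big\{k,\ \frac{\log k}{\Delta\log(2/\Delta)}\Big\}.$$
We obtain an algorithm whose dependence on the dimension is $n^{O(L)}$, and a statistical query lower bound of $n^{\Omega(L)}$, for every $k$ and $\Delta$. In particular, $\mathrm{poly}(1/\Delta)$ classifiers require the same exponent as $1/\Delta$ classifiers, up to a constant factor. For $\pi/\Delta\le k=o(\Delta^{-2})$ we also find a sharp constant: in the worst case, the tensor powers of the classifiers become linearly independent at order $(\pi+o(1))/\Delta$.

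**Keywords:** mixtures of linear classifiers, tensor powers, identifiability, statistical queries

## 1. Introduction

The method of moments fits a mixture model by matching averages of polynomials. Its cost is governed by the order of the moments it uses, since order $\ell$ in dimension $n$ means about $n^\ell$ numbers. For Gaussian mixtures, the study of this order goes back to Pearson (1894), and it underlies the modern learning algorithms (Kalai et al., 2010).

This paper concerns mixtures of linear classifiers (Sun et al., 2014). Such a mixture is specified by unit vectors $v_1,\dots,v_k\in\mathbb R^n$ and a probability vector $(w_1,\dots,w_k)$ with positive entries. An example is a pair $(\mathbf x,\mathbf y)$, where $\mathbf x\sim\mathcal N(0,I_n)$ and $\mathbf y=\mathrm{sign}\langle v_j,\mathbf x\rangle$ for a hidden index $j$ drawn independently according to $w$. The vectors are *$\Delta$-separated* if $\|v_i\pm v_j\|\ge\Delta$ for all $i\ne j$ and both signs.

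Chen, De and Vijayaraghavan (2022) recover the parameters from the moment of order $2\ell+1$ whenever $v_1^{\otimes\ell},\dots,v_k^{\otimes\ell}$ are robustly linearly independent. They verify this in two unrelated ways. Counting gives $\ell=k$, and near-orthogonality gives $\ell=O(\Delta^{-2}\log k)$. We ask what the true order is. In particular, once the separation is fixed, how many more classifiers does it take to force a higher order?

Throughout, $k\ge2$ and $0<\Delta\le1$, and we write
$$d=\frac{\log k}{\log(2/\Delta)},\qquad L=\min\{k,\ d/\Delta\}.$$
A grid of spacing $\Delta$ in the $d$-dimensional cube $[-1,1]^d$ has about $k$ points. Our answer is that no separated configuration, in any ambient dimension, is substantially worse than one of dimension about $d$.

### 1.1. Our Results

We say that estimates $\{\hat w_j,\hat v_j\}$ have *error at most $\varepsilon$* if, after relabeling, $\max_j\|\hat v_j-v_j\|+\max_j|\hat w_j-w_j|\le\varepsilon$. The first result is an algorithm with exponent $O(L)$.

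**Theorem 1** *There is an algorithm which takes $k,\Delta,\varepsilon,\delta$, a lower bound $w_{\min}$ on the weights, and examples from a $\Delta$-separated mixture, and satisfies the following.*

1. *Its running time and number of examples are at most $\log^2(1/\delta)\,\varepsilon^{-2}\,\mathrm{poly}\big((nL/\Delta)^{L},1/w_{\min}\big)$.*
2. *With probability $1-\delta$, its output has error at most $\varepsilon$.*

For example, at $\Delta=1/\sqrt k$ the exponent drops from $O(k)$ to $O(\sqrt k)$. The algorithm can be run with statistical queries (SQ). The second result shows that its exponent is optimal in that model.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. For all $k,\Delta$ and $n\ge CL^3$ there is a $p\le k$ such that any SQ algorithm that learns $\Delta$-separated uniform mixtures of $p$ classifiers to error $1/2$, with probability $2/3$, either uses tolerance below $n^{-cL}$ or makes at least $e^{c\sqrt n}$ queries.*

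Both theorems come from determining when tensor powers become independent. Let $U_\ell$ be the $n^\ell\times k$ matrix with columns $v_j^{\otimes\ell}$. Let $\ell^*(k,\Delta)$ be the least $\ell$ such that every $\Delta$-separated set of at most $k$ unit vectors, in every dimension, has linearly independent $\ell$-th powers.

**Theorem 3** *Let $v_1,\dots,v_k$ be $\Delta$-separated unit vectors. For every integer $\ell\ge5000(2+d)/\Delta$,*
$$\sigma_{\min}(U_\ell)\ge e^{-5\ell}.$$
*Moreover, $\ell^*(k,\Delta)=\Theta(L)$.*

As long as $k$ separated lines fit in a plane, which is up to $k\approx\pi/\Delta$, we have $\ell^*=k-1$. The next theorem shows that the growth then stops, to leading order, until $k$ reaches the order of $\Delta^{-2}$.

**Theorem 4** *We have $\ell^*(k,\Delta)\le\pi/\Delta+21k\Delta+16$. As $\Delta\to0$:*

1. *if $\pi/\Delta\le k=o(\Delta^{-2})$, then $\ell^*(k,\Delta)=(\pi+o(1))/\Delta$;*
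2. *if $k\ge7\Delta^{-2}$, then $\ell^*(k,\Delta)\ge(2\sqrt\pi-o(1))/\Delta$.*

Since $2\sqrt\pi>\pi$, the plateau ends at $k\asymp\Delta^{-2}$. Theorem 4 concerns exact independence. We do not claim a bound on $\sigma_{\min}$ at the sharp order.

**Identifiability.** The moments $\mathbb E[\mathbf y\,\mathbf x^{\otimes t}]$ of order $O(L)$ determine a $\Delta$-separated mixture of at most $k$ classifiers. Order $\Omega(L)$ is necessary, even to tell a uniform mixture from the same mixture with its labels reversed (Corollary 18).

### 1.2. Overview of techniques

**(i) Finding a large moment.** A linear dependence among tensor powers gives a signed measure with vanishing moments. Our main technical result limits how many moments can be small. It needs separation only between points of opposite sign.

**Theorem 5** *Let $z_1,\dots,z_k$ be unit vectors and let $\mu_1,\dots,\mu_k$ be reals with $\sum_i|\mu_i|=1$. Suppose that $\|z_i-z_h\|\ge\Delta$ whenever $\mu_i\mu_h<0$. If $\ell\ge5000(1+d)/\Delta$, then for some $0\le t\le\ell$,*
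$$\Big\|\sum_i\mu_iz_i^{\otimes t}\Big\|>e^{-4\ell}.$$

The classical approach uses a Chebyshev polynomial of degree $\ell$, which can favor one point over all points at distance $\Delta$ by a factor $e^{\Theta(\ell\Delta)}$. Asking this factor to exceed $k$ gives the order $O(\Delta^{-1}\log k)$. This bound grows with $k$ where the true order does not, and a better univariate polynomial cannot help, because Chebyshev polynomials are extremal.

We instead collect the factor $e^{\Omega(\ell\Delta)}$ once at each of $\Theta(\log(2/\Delta))$ scales, without adding up the degrees. The quantity that grows is the effective rank of a space of polynomials on a ball of radius $r$. If the moments are small, doubling the degree on this ball multiplies the effective rank by $e^{\Omega(\ell\Delta)}$. The degree available on the ball is proportional to $\ell r$, so enlarging the ball by a constant factor pays for the doubling. An effective rank cannot exceed $k$, and we conclude that $(2/\Delta)^{\Omega(\ell\Delta)}\le\mathrm{poly}(k)$.

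**(ii) Hiding from moments.** For the lower bound we take a random cyclic subgroup of a torus of dimension $O(1+d)$. The same first-moment calculation controls both its separation and its odd moments.

**(iii) The sharp constant.** If a dependence has $o(\ell^2)$ terms, then Gotzmann's persistence theorem puts many of its points on an algebraic curve of small degree $D$. The dependence needs about $D\ell$ points on the curve, while the real points of the curve have length at most $\pi D$.

**Comparison to prior work.** The closest upper bounds are those of Chen et al. (2022). We use their reduction to tensor decomposition unchanged.

The closest lower bound is due to Diakonikolas, Kane and Sun (2023). They relate SQ hardness to separated spherical designs, and prove a bound $n^{\mathrm{poly}(1/\Delta)\log k}$ for $\Delta\ge k^{-1/10}$. Their designs start from independent random points, and their parameters give an order of at most about $\Delta^{-1/2}\log k$. They also point out the regular polygon, which we use for small $k$. Our random subgroup is a lattice rule in the style of Korobov (1959). The step from vanishing moments to SQ hardness is the standard correlation argument (Blum et al., 1994; Szörényi, 2009).

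In the literature on Prony's method, order $O(n/\Delta)$ is known to suffice for separated points on a sphere (Kunis et al., 2016). A volume bound gives $d=O(n)$, so Theorem 3 recovers this order and removes the ambient dimension from it. The recent interpolation bounds of Friedland and Yomdin (2026) and Gassiat and Naulet (2026) allow degree $k-1$ or more. The recent polynomial-time algorithms for positive ReLU networks (Diakonikolas et al., 2026) and mixtures of regressions (Cao et al., 2026) use even moments with positive coefficients, which the present model does not provide.

Our effective rank is the sum of ridge leverage scores (Alaoui and Mahoney, 2015). The idea of extracting a curve from a flat stretch in the first difference of a Hilbert function is taken from Bigatti, Geramita and Migliore (1994).

## 2. Preliminaries and Notation

Norms of tensors are Frobenius norms, and $\|\cdot\|_{\rm op}$ is the operator norm. Put $T_t=\sum_jw_jv_j^{\otimes t}$. By Lemma 13 of Chen et al. (2022), the Hermite tensor of odd order $t$ satisfies
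$$\mathbb E[\mathbf y\,\mathsf{He}^{(t)}(\mathbf x)]=\sqrt{2/\pi}\,(-1)^{(t-1)/2}(t-2)!!\;T_t. \tag{1}$$
For even $t$ the expectation is zero by symmetry. So the moments up to a given order carry the same information as the tensors $T_t$ of odd order up to that order.

An SQ algorithm with tolerance $\tau$ (Kearns, 1998) sees no examples. It submits functions $f$ with values in $[-1,1]$ and receives $\mathbb Ef(\mathbf x,\mathbf y)$ up to an adversarial error of at most $\tau$.

**Observation 6** *If $k\ge2/\Delta$, then $d\ge1$ and $L=d/\Delta$. Otherwise $k/4\le L\le k$.*

**Proof** In the first case $k=(2/\Delta)^d\ge2^d/\Delta\ge d/\Delta$. In the second, apply the inequality $(\ln x)/x\le2(\ln k)/k$, valid for $x\ge k\ge2$, with $x=2/\Delta$. ∎

We write $\mathsf{Ch}_m$ for the Chebyshev polynomial with $\mathsf{Ch}_m(\cos\theta)=\cos m\theta$. The absolute values of its coefficients sum to at most $3^m$. Since $\mathsf{Ch}_m(x)\ge\frac12(x+\sqrt{x^2-1})^m$ for $x\ge1$,
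$$\mathsf{Ch}_m(1+2\gamma^2)\ge\tfrac12(1+2\gamma)^m\ge\tfrac12e^{\gamma m}\qquad(0\le\gamma\le1). \tag{2}$$

**Definition 7** *A map $F$ from the unit sphere to a Euclidean space has* degree *at most $r$ and* size *at most $M$ if $F(z)=\sum_{t=0}^rA_tz^{\otimes t}$ for linear maps $A_t$ with $\sum_t\|A_t\|_{\rm op}\le M$.*

Under tensor products, degree bounds add and size bounds multiply.

**Definition 8** *For a finite family of vectors $a=(a_h)$, let $\Sigma=\sum_ha_ha_h^\top$. The* effective rank *of $a$ is $\mathrm{er}(a)=\mathrm{tr}\big(\Sigma(I+\Sigma)^{-1}\big)$.*

**Observation 9** *The effective rank has the following properties.*

1. *It is at most the number of vectors.*
2. *It does not increase if we delete vectors, multiply individual vectors by numbers in $[0,1]$, or apply one linear contraction to all of them.*
3. *It equals $\sum_i\mathrm{lev}_i(a)$, where*
$$\mathrm{lev}_i(a)=\max_{P\ne0}\frac{\langle P,a_i\rangle^2}{\|P\|^2+\sum_h\langle P,a_h\rangle^2}.$$

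**Proof** We have $\mathrm{er}(a)=\sum\lambda/(1+\lambda)$ over the eigenvalues of $\Sigma$, or equally of the Gram matrix. This gives (1). The first two operations in (2) decrease $\Sigma$ in the semidefinite order, and the third decreases the Gram matrix. For (3), Cauchy–Schwarz shows that the maximum is $a_i^\top(I+\Sigma)^{-1}a_i$. ∎

## 3. Finding a large moment

This section proves Theorem 5. Assume throughout, for a contradiction, that
$$\Big\|\sum_h\mu_hz_h^{\otimes t}\Big\|\le e^{-4\ell}\quad\text{for all }0\le t\le\ell. \tag{3}$$
Then $\|\sum_h\mu_hF(z_h)\|\le Me^{-4\ell}$ for every $F$ of degree at most $\ell$ and size at most $M$. Discard the points of zero mass, and relabel so that $|\mu_1|\ge1/k$.

We first set up coordinates around $z_1$. For a unit vector $z$ at angle $\theta$ from $z_1$, let
$$u(z)=\frac{z-z_1}2,\qquad\rho(z)=\|u(z)\|=\sin\frac\theta2 .$$
Both $u$ and $\rho^2=(1-\langle z,z_1\rangle)/2$ have degree and size at most $1$. For a positive integer $N$ define
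$$\Phi_N=(1,\ Nu,\ N^2\rho^2)\in\mathbb R^{n+2},\qquad
\phi_N=\frac1{N^2}\sum_{a,b=1}^N\mathsf{Ch}_{|a-b|}(\langle z,z_1\rangle)=\frac{\sin^2(N\theta/2)}{N^2\rho^2}.$$
The map $\Phi_N$ has degree at most $1$ and size at most $3N^2$. Its first coordinate is $\langle e_0,\Phi_N\rangle=1$. The Fejér kernel $\phi_N$ has degree at most $N-1$ and size at most $3^{N-1}$. It satisfies
$$0\le\phi_N\le\min\{1,(N\rho)^{-2}\},\qquad \phi_N\ge\tfrac23\ \text{ when }N\rho\le1. \tag{4}$$
The lower bound follows from $\cos j\theta\ge1-2j^2\rho^2$ and $N^{-2}\sum_{a,b}(a-b)^2=(N^2-1)/6$.

Next we fix the scales. Let $s\ge0$ be the integer with $32^s\le1/\Delta<32^{s+1}$. Let $K$ be the least multiple of $32^s$ that is at least $800(1+d)/\Delta$. Then $K\le801(1+d)/\Delta$, so $6K\le\ell$.

**Definition 10** *For $N\in\{1,32,\dots,32^s\}$, let $m=K/N$ and $S_N=\{h:N\rho(z_h)\le32\}$. Define two families $a^N$ and $b^N$, both indexed by $h\in S_N$:*
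$$a^N_h=\sqrt{|\mu_h|}\,\big(8\phi_N(z_h)^3\big)^m\,\Phi_N(z_h)^{\otimes m},\qquad b^N_h=16^m\,a^N_h\otimes\Phi_N(z_h)^{\otimes m}.$$

The first claim is the only place where we use (3). It says that the positive and the negative points of $b^N$ have nearly the same second moment.

**Claim 11** *For every tensor $P$,*
$$\Big|\sum_{h\in S_N}\mathrm{sign}(\mu_h)\langle P,b^N_h\rangle^2\Big|\le\|P\|^2.$$

**Proof** Let $\Psi=128\,\phi_N^3\,\Phi_N^{\otimes2}$, so that $b_h^N=\sqrt{|\mu_h|}\,\Psi(z_h)^{\otimes m}$. It suffices to show that $\|\sum_{h\in S_N}\mu_h\Psi(z_h)^{\otimes2m}\|\le1$.

The map $\Psi$ has degree at most $3N$ and size at most $1152\cdot27^{N-1}N^4\le e^{8N}$. Hence $\Psi^{\otimes2m}$ has degree at most $6K\le\ell$ and size at most $e^{16K}$. By (3), the sum over all $h$ has norm at most $e^{16K-4\ell}\le1/2$.

If $h\notin S_N$, put $x=N\rho(z_h)>32$. Then $\|\Phi_N(z_h)\|^2\le2x^4$, and (4) gives $\|\Psi(z_h)\|\le256/x^2\le1/4$. So these terms contribute at most $4^{-2m}\le1/2$ in total. ∎

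We now show that doubling the degree increases the effective rank by a factor that does not depend on the scale.

**Lemma 12** *Let $G=\frac18e^{K\Delta/64}$. At every scale $N$, we have $\mathrm{er}(b^N)\ge G\cdot\mathrm{er}(a^N)$.*

**Proof** We drop the superscript $N$. By Observation 9(3), it suffices to prove $\mathrm{lev}_i(b)\ge G\,\mathrm{lev}_i(a)$ for each $i\in S_N$. Fix $i$, and let $O=\{h\in S_N:\mu_h\mu_i<0\}$. Put
$$f(z)=\frac{N^2\|u(z)-u(z_i)\|^2}{64^2},\qquad\gamma=\frac{N\Delta}{128}\le1,\qquad q(z)=\mathsf{Ch}_m\big(1+2\gamma^2-2f(z)\big).$$
For $h\in O$ we have $\gamma^2\le f(z_h)\le1$, and so $|q(z_h)|\le1$. On the other hand, (2) gives $q(z_i)\ge\frac12e^{K\Delta/128}$.

The function $f$ is linear in $\Phi_N$, with coefficient vector $64^{-2}\big(N^2\rho(z_i)^2,\,-2Nu(z_i),\,1\big)$ of norm at most $1$. Therefore $1+2\gamma^2-2f=\langle c,\Phi_N\rangle$ with $\|c\|\le5$. Write $\mathsf{Ch}_m(x)=\sum_rt_rx^r$ and set $Q=\sum_rt_r\,c^{\otimes r}\otimes e_0^{\otimes(m-r)}$. Then
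$$q=\langle Q,\Phi_N^{\otimes m}\rangle,\qquad\|Q\|\le15^m.$$

Let $P$ attain $\mathrm{lev}_i(a)$, and let $P'=16^{-m}P\otimes Q$. Then $\|P'\|\le\|P\|$ and $\langle P',b_h\rangle=q(z_h)\langle P,a_h\rangle$. Claim 11 bounds the contribution of the points with the same sign as $i$ by that of $O$, plus $\|P'\|^2$. Hence
$$\|P'\|^2+\sum_{h\in S_N}\langle P',b_h\rangle^2\ \le\ 2\|P'\|^2+2\sum_{h\in O}\langle P',b_h\rangle^2\ \le\ 2\Big(\|P\|^2+\sum_{h\in S_N}\langle P,a_h\rangle^2\Big).$$
It follows that $\mathrm{lev}_i(b)\ge\frac12q(z_i)^2\,\mathrm{lev}_i(a)\ge G\,\mathrm{lev}_i(a)$. ∎

The next lemma shows that none of this gain is lost in passing to the next larger ball.

**Lemma 13** *If $N\ge32$ and $N'=N/32$, then $\mathrm{er}(a^{N'})\ge\mathrm{er}(b^N)$.*

**Proof** Let $m=K/N$, so that $a^{N'}$ consists of tensors of order $32m$. We have $S_N\subseteq S_{N'}$, and $\Phi_N=\Lambda\Phi_{N'}$ for $\Lambda=\mathrm{diag}(1,32I_n,32^2)$. The map
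$$\mathcal C=(2^{-10}\Lambda)^{\otimes2m}\otimes(e_0^\top)^{\otimes30m}$$
is a contraction. For $h\in S_N$,
$$\mathcal Ca_h^{N'}=\sqrt{|\mu_h|}\;2^{-20m}\big(8\phi_{N'}(z_h)^3\big)^{32m}\,\Phi_N(z_h)^{\otimes2m},$$
$$b^N_h=\sqrt{|\mu_h|}\,\big(128\phi_N(z_h)^3\big)^m\,\Phi_N(z_h)^{\otimes2m}.$$
Here $N'\rho(z_h)\le1$, so (4) gives $8\phi_{N'}(z_h)^3\ge2$. Apart from $\sqrt{|\mu_h|}$, the first scalar is thus at least $2^{12m}$ and the second is at most $2^{7m}$. So $b^N$ is obtained from $a^{N'}$ by the operations in Observation 9(2). ∎

**Proof of Theorem 5.** At the scale $N=32^s$ we have $\|a_1^N\|^2\ge|\mu_1|\ge1/k$. Deleting the other vectors shows that $\mathrm{er}(a^N)\ge1/(k+1)$. Applying Lemmas 12 and 13 alternately, down to the scale $N=1$, gives
$$k\ge\mathrm{er}(b^1)\ge\frac{G^{s+1}}{k+1}.$$
However, $\ln G\ge12.5(1+d)-\ln8>12.5\,d$, and $s+1\ge\frac16\log_2(2/\Delta)$. Therefore
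$$\ln G^{s+1}>\tfrac{12.5}6\log_2k>3\ln k\ge\ln\big(k(k+1)\big).$$
This is a contradiction. ∎

## 4. Estimating the parameters of the mixture

We now deduce the upper bounds in Theorem 3, and then Theorem 1. We use the following result.

**Theorem 14 (Theorem 3 of Chen et al., 2022)** *Suppose that $\sigma_{\min}(U_\ell)\ge1/\tau$. Given $k,\ell,\tau,w_{\min},\varepsilon,\delta$, one can estimate the mixture to error $\varepsilon$ with probability $1-\delta$, with time and sample size $\log^2(1/\delta)\varepsilon^{-2}\mathrm{poly}(n^\ell,\ell^\ell,\tau,1/w_{\min})$.*

Theorem 5 produces a large moment of some order $t\le\ell$. The next claim moves it to order exactly $\ell$, with no loss depending on $n$.

**Claim 15** *If $\ell=t+2r$ with integers $t,r\ge0$, then $\|U_t\alpha\|\le\sqrt k\,\|U_\ell\alpha\|$ for all $\alpha\in\mathbb R^k$.*

**Proof** Contract $U_\ell\alpha$ with a unit tensor $P$ of order $t$. The result is the matrix
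$$\sum_j\alpha_j\langle P,v_j^{\otimes t}\rangle\,v_j^{\otimes r}(v_j^{\otimes r})^\top .$$
It has rank at most $k$, Frobenius norm at most $\|U_\ell\alpha\|$, and trace $\langle P,U_t\alpha\rangle$. ∎

For small $k$ we use the following version of Claim 22 of Chen et al. (2022).

**Claim 16** *For $\Delta$-separated vectors, $\sigma_{\min}(U_{k-1})\ge(\Delta/2)^{k-1}$.*

**Proof** Let $\|\alpha\|=1$, and choose $i$ with $|\alpha_i|\ge k^{-1/2}\ge2^{-(k-1)/2}$. For each $j\ne i$ there is a unit vector $u_j\perp v_j$ with $\langle u_j,v_i\rangle=\sqrt{1-\langle v_i,v_j\rangle^2}\ge\Delta/\sqrt2$. Take the inner product of $U_{k-1}\alpha$ with $\bigotimes_{j\ne i}u_j$. Only the $i$-th term survives. ∎

**Proof of the upper bounds in Theorem 3.** Let $\|\alpha\|=1$. Put mass $\alpha_j/(2\|\alpha\|_1)$ at $v_j$ and mass $(-1)^\ell\alpha_j/(2\|\alpha\|_1)$ at $-v_j$. These $2k$ points are at mutual distance at least $\Delta$. Their moment of order $t$ is $U_t\alpha/\|\alpha\|_1$ if $t\equiv\ell\pmod2$, and zero otherwise.

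Doubling $k$ increases $d$ by at most $1$, so Theorem 5 applies. It gives a $t\le\ell$ of the same parity as $\ell$ with $\|U_t\alpha\|\ge e^{-4\ell}$. Since $\ln k=d\ln(2/\Delta)\le\ell$, Claim 15 yields $\|U_\ell\alpha\|\ge e^{-4\ell}/\sqrt k\ge e^{-5\ell}$.

If $k\ge2/\Delta$, this shows that $\ell^*\le\lceil15000L\rceil$, by Observation 6. Otherwise Claim 16 gives $\ell^*\le k-1\le4L$. ∎

**Proof of Theorem 1.** If $k\ge2/\Delta$, apply Theorem 14 with $\ell=\lceil15000L\rceil$ and $\tau=e^{5\ell}$. Otherwise apply it with $\ell=k-1\le4L$ and $\tau=(2/\Delta)^\ell$. ∎

The algorithm of Theorem 14 uses its examples only to estimate the entries of $T_{2\ell+1}$. By (1), each entry is the mean of a function with second moment at most $V=(2\ell)^{O(\ell)}$. Truncating that function at $\pm V/\eta$ changes its mean by at most $\eta$. One query of tolerance $\eta^2/V$ therefore gives the entry to within $2\eta$, so Theorem 1 also has an SQ implementation with exponent $O(L)$.

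## 5. Mixtures that hide from low-order moments

All lower bounds of order $L$ follow from one construction.

**Proposition 17** *There is an absolute constant $c_0>0$ such that, for all $k$ and $\Delta$, there are $p\le k$ unit vectors in dimension $O(L)$ that are $\Delta$-separated and satisfy $\sum_jv_j^{\otimes t}=0$ for every odd $t\le c_0L$.*

**Proof** We take $c_0<1/16$, so we may assume $k\ge16$, since otherwise a single vector suffices. For odd $p$, $\omega=e^{2\pi\mathrm i/p}$ and $a\in\mathbb Z_p^D$, let
$$v_j=D^{-1/2}(\omega^{ja_1},\dots,\omega^{ja_D})\in\mathbb C^D=\mathbb R^{2D},\qquad j\in\mathbb Z_p.$$
A monomial of odd degree $t$ in the real coordinates of $v_j$ is a linear combination of the characters $j\mapsto\omega^{j\langle\beta,a\rangle}$. Here $\beta\in\mathbb Z^D$ has odd $\ell_1$-norm at most $t$, and in particular $\beta\neq0$. So the odd moments up to order $r$ vanish if
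$$\langle\beta,a\rangle\not\equiv0\pmod p\quad\text{whenever }0<\|\beta\|_1\le r. \tag{5}$$

Let $B(r)\le2^{\min(r,D)}\binom{r+D}D$ be the number of $\beta$ with $\|\beta\|_1\le r$. Suppose that $p$ is prime, $B(r)\le p/2$, and $a$ is uniformly random. Then $r<p$, so each nonzero $\beta$ violates (5) with probability $1/p$. Thus (5) holds with probability greater than $1/2$. There are three cases.

*Case 1: $\Delta\le1/200$ and $k<(4\Delta)^{-2}$.* Here $d\le2$, so $L\le\min\{k,2/\Delta\}$. Let $p$ be the largest odd integer not exceeding this minimum, so that $p\ge L/3$. Take $D=1$ and $a=1$, which gives the regular $p$-gon. Its separation is $2\sin(\pi/2p)\ge2/p\ge\Delta$, and (5) holds with $r=p-1$.

*Case 2: $\Delta\le1/200$ and $k\ge(4\Delta)^{-2}$.* Let $D\ge2$ be the largest integer with $M:=(4\Delta)^{-D}\le k$. Then $d/2\le D\le2d$. Choose a prime $p\in(M/8,M/4]$, and note that $p\ge1/\Delta$. For $r=\lfloor D/(200\Delta)\rfloor=\Omega(L)$,
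$$B(r)\le\big(2e(1+r/D)\big)^D\le(16\Delta)^{-D}\le M/16\le p/2.$$

It remains to show that a random $a$ gives separated vectors with probability at least $1/2$. Fix $j\ne0$ and a sign. Then $\|v_j\pm v_0\|^2$ is the average of $D$ independent copies of $X=|e^{\mathrm i\theta}-1|^2\ge(2\theta/\pi)^2$, where $\theta$ is uniform on $p$ equally spaced angles in $(-\pi,\pi]$. Comparing the sum of a unimodal function with its integral gives
$$\mathbb Ee^{-X/\Delta^2}\le\frac1p+\frac1{2\pi}\int_{\mathbb R}e^{-(2\theta/\pi\Delta)^2}\,d\theta\le\Big(1+\frac{\sqrt\pi}4\Big)\Delta\le\frac{4\Delta}e.$$
By Markov's inequality, $\Pr[\|v_j\pm v_0\|<\Delta]\le e^D(4\Delta/e)^D=1/M$. The distances $\|v_i\pm v_j\|$ depend only on $i-j$. So separation fails with probability less than $2p/M\le1/2$.

*Case 3: $\Delta>1/200$.* Here $L=\Theta(\log k)$. Choose a prime $p\in(k/2,k]$ and let $D=\lceil8\ln(4k)\rceil$. For $j\ne0$, the inner product $\langle v_0,v_j\rangle$ is an average of $D$ independent cosines of mean zero. By Hoeffding's inequality, it exceeds $1/2$ in absolute value with probability at most $2e^{-D/8}\le1/(2k)$. So the vectors are $1$-separated with probability at least $1/2$. For $r=\lfloor c'D\rfloor$ with a small absolute constant $c'>0$,
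$$B(r)\le\big(2e(1+1/c')\big)^{c'D}\le\sqrt k\le p/2.$$

In each case the dimension is $2D=O(L)$, and $r+1=\Omega(L)$. ∎

Since $\ell^*\ge1$, the proposition gives $\ell^*=\Omega(L)$. This completes the proof of Theorem 3.

**Corollary 18** *The least order of moments that determines a mixture, among $\Delta$-separated mixtures of at most $k$ classifiers in every dimension, is $\Theta(L)$.*

**Proof** Let $\ell=\ell^*(k,\Delta)$. The vectors $v_j^{\otimes\ell}$ are independent, so the flattening $\sum_jw_jv_j^{\otimes(\ell+1)}(v_j^{\otimes\ell})^\top$ of $T_{2\ell+1}$ has range $\mathrm{span}\{v_j^{\otimes(\ell+1)}\}$. An element $\sum_jc_jv_j(v_j^{\otimes\ell})^\top$ of this span has rank one exactly when a single $c_j$ is nonzero. Hence $T_{2\ell+1}$ determines the vectors up to sign. Independence then determines their coefficients, and positivity of the weights fixes the signs.

For the lower bound, take the vectors of Proposition 17. By (1), the distinct uniform mixtures on $\{v_j\}$ and on $\{-v_j\}$ have the same moments up to order $c_0L$. ∎

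**Proof of Theorem 2.** Take the vectors $v_1,\dots,v_p\in\mathbb R^m$ of Proposition 17, where $m=O(L)$, with uniform weights. Let $A,A':\mathbb R^m\to\mathbb R^n$ be independent uniformly random isometries. Use a $1/4$-net of size at most $9^m$ on the unit sphere of $\mathbb R^m$, and the bound $e^{-nx^2/2}$ for the measure of a cap $\{z:\langle z,e_1\rangle>x\}$. For large $C$ this gives
$$\Pr\big[\|A^\top A'\|_{\rm op}>n^{-1/4}\big]\le81^me^{-\sqrt n/8}\le e^{-\sqrt n/10}.$$
So there is a family of $M=\lfloor e^{\sqrt n/20}\rfloor$ isometries with $\|A^\top A'\|_{\rm op}\le n^{-1/4}$ for all distinct members.

Each member defines a mixture on $\{Av_j\}$, with conditional label mean $g_A(x)=\frac1p\sum_j\mathrm{sign}\langle Av_j,x\rangle$. Two linear classifiers whose unit normals have inner product $x$ have correlation $\frac2\pi\arcsin x=\sum_{t\text{ odd}}c_tx^t$, where $c_t\ge0$ and $\sum_tc_t=1$. Put $r=\max\{1,c_0L\}$. Since $\|T_t\|\le1$, and $T_t=0$ for odd $t<r$, distinct members satisfy
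$$|\mathbb E\,g_Ag_{A'}|=\Big|\sum_{t\text{ odd}}c_t\big\langle T_t,(A^\top A')^{\otimes t}T_t\big\rangle\Big|\le n^{-r/4}.$$

Let $\tau=n^{-r/16}$, so that $n^{-r/4}\le\tau^2/2$. Write a query as $f_0(x)+yf_1(x)$, where $|f_1|\le1$. The answer $\mathbb Ef_0$ is valid at tolerance $\tau$ unless $|\mathbb Ef_1g_A|>\tau$. Suppose that this happens for $b$ members. Summing the corresponding functions $g_A$ with suitable signs and applying Cauchy–Schwarz gives $b^2\tau^2\le b+b^2\tau^2/2$. Hence $b\le2/\tau^2$.

Let the oracle answer $\mathbb Ef_0$ whenever that is valid. Fix the random choices of an algorithm that makes $Q$ queries of tolerance at least $\tau$. For all but $2Q/\tau^2$ members it receives the same answers and produces the same output. That output has error at most $1/2$ for at most one member, because vectors from different members are more than $1$ apart.

Averaging over the random choices gives $2M/3\le2Q/\tau^2+1$. Since $n\ge CL^3$, we have $\ln(1/\tau)=O(n^{1/3}\ln n)$. Therefore $Q\ge e^{\sqrt n/40}$ for large $C$, and we may take $c=\min\{c_0/16,1/40\}$. ∎

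## 6. The sharp constant

This section proves Theorem 4. Let $R=\mathbb C[x_1,\dots,x_n]$. We need the following special cases of two classical theorems (see Bruns and Herzog, 1998, Sections 4.2 and 4.3).

**Theorem 19 (Macaulay; Gotzmann)** *Let $\mathfrak a\subset R$ be a homogeneous ideal, and let $g_s=\dim(R/\mathfrak a)_s$. Suppose that $t\ge1$ and $g_t\le t$.*

1. *We have $g_{t+1}\le g_t$.*
2. *If $\mathfrak a$ is generated in degrees at most $t$ and $g_{t+1}=g_t$, then $g_s=g_t$ for all $s\ge t$.*

Let $Y$ be a nonempty projective scheme with saturated ideal $I_Y$ and Hilbert function $H_Y$. For a general linear form $\lambda$, the differences $h_s=H_Y(s)-H_Y(s-1)$ form the Hilbert function of $R/(I_Y,\lambda)$. Part (1) implies that $h_s\ge\min\{s+1,h_t\}$ for $s\le t$. Summing over $s$ gives
$$H_Y(t)\ge h_t\,t-h_t^2. \tag{6}$$

We measure distances in real projective space by the angle between lines. The lines spanned by $\Delta$-separated vectors are at angle at least $\Delta$.

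**Claim 20** *A complex projective curve of degree at most $D$ contains at most $\pi D/\Delta+D^2$ real points at mutual angles at least $\Delta$.*

**Proof** The bound is superadditive in $D$, so we may assume that the curve is irreducible of degree $D$. If it differs from its complex conjugate, then its real points lie on both curves. By Bézout's inequality there are at most $D^2$ of them.

Otherwise the curve is real. Let $g$ be the genus of its normalization and $\sigma$ the number of its singular points. The genus bound gives $g+\sigma\le(D-1)(D-2)/2$. By Harnack's theorem, the real locus of the normalization consists of at most $g+1$ circles. Their images cover all smooth real points of the curve.

By Crofton's formula, the total length of these closed paths is $\pi$ times their expected number of intersections with a random real hyperplane. It is therefore at most $\pi D$. A closed path of length $x$ contains at most $1+x/\Delta$ of our points. The total is at most $\sigma+g+1+\pi D/\Delta\le D^2+\pi D/\Delta$. ∎

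**Lemma 21** *Let $X$ be a finite set of real projective points at mutual angles at least $\Delta$, with Hilbert function $H$ and differences $h_s$. Suppose that $h_t=h_{t+1}=D$ with $1\le D\le t$, and that $|X|\ge2H(t)$. Then $2t\le\pi/\Delta+3D$.*

**Proof** Let $J$ be the ideal generated by the forms of degree at most $t$ that vanish on $X$. Let $V\supseteq X$ be the scheme it defines, and let $\lambda$ be a general linear form.

The ideal $(J,\lambda)$ is contained in $(I_X,\lambda)$, and the two agree in degree $t$. So the quotient by $(J,\lambda)$ has dimension $D$ in degree $t$, and at least $D$ in degree $t+1$. By Theorem 19, it has dimension $D$ in every degree $s\ge t$. Consequently
$$\dim(R/J)_s-\dim(R/J)_{s-1}\le D\qquad(s\ge t).$$
Equality holds for large $s$, where multiplication by $\lambda$ is injective. Since $\dim(R/J)_t=H(t)$, the Hilbert polynomial of $V$ is $Ds+e$ with $e\le H(t)-Dt$.

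Suppose that $V$ has $b$ isolated points, and let $V'$ be the scheme left after removing them. Its Hilbert polynomial is $Ds+e'$ with $e'\le e-b$. Applying (6) to $V'$ in large degree gives $e'\ge-D^2$. Hence $b\le H(t)-Dt+D^2$.

The support of $V'$ is a curve of degree at most $D$. By Claim 20,
$$2H(t)\le|X|\le\big(\pi D/\Delta+D^2\big)+\big(H(t)-Dt+D^2\big).$$
Finally $H(t)\ge Dt-D^2$ by (6), so $2Dt\le\pi D/\Delta+3D^2$. ∎

**Proof of Theorem 4.** Suppose that $\sum_j\alpha_jv_j^{\otimes\ell}=0$ is a nontrivial dependence among at most $k$ vectors that are $\Delta$-separated. We show that $\ell\le\pi/\Delta+21k\Delta+15$. We may assume that $\ell\ge16$ and $\ell>\pi/\Delta$. Put $E=\lfloor8k/\ell\rfloor$. If $E>\ell/8$, then $\ell<64k/\ell<21k\Delta$ and we are done. So assume that $E\le\ell/8$.

Let $X$ be the set of projective points $[v_j]$ with $\alpha_j\ne0$, with Hilbert function $H$ and differences $h_s$. Let $r=\lfloor\ell/2\rfloor$. The restrictions to $X$ of forms of degrees $r$ and $\ell-r$ are orthogonal under the nondegenerate pairing $\sum_j\alpha_jf(v_j)g(v_j)$. Hence
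$$2H(r)\le H(r)+H(\ell-r)\le|X|.$$
In particular $h_s\ge1$ for $s\le r$, because $H$ increases strictly until it reaches $|X|$.

The interval $(\ell/8,\ell/4]$ contains at least $\ell/16$ integers, and the values $h_s$ on it sum to at most $k/2$. So one of them satisfies $h_s\le E\le s$. By Theorem 19(1), the sequence is nonincreasing from there on. Since $r-E\ge\ell/4$, the $E+1$ numbers $h_{r-E}\ge\dots\ge h_r$ all lie in $\{1,\dots,E\}$. Therefore $h_t=h_{t+1}=D\le E$ for some $r-E\le t<r$. Lemma 21 gives
$$\ell\le2t+2E+1\le\pi/\Delta+5E+1\le\pi/\Delta+13k\Delta+1.$$
This proves the upper bound.

For the lower bounds, let $\theta=2\arcsin(\Delta/2)=(1+o(1))\Delta$. A plane contains $\lfloor\pi/\theta\rfloor\le\pi/\Delta$ lines at mutual angles at least $\theta$. Their $\ell$-th powers lie in a space of dimension $\ell+1$. Together with the upper bound, this gives part (1).

In $\mathbb R^3$, take the circles of latitude $\theta/2,3\theta/2,\dots$ in the upper hemisphere. On each circle place as many points as possible at mutual distance at least $\Delta$. This gives $(2\pi+o(1))/\Delta^2$ vectors that are $\Delta$-separated. Their $\ell$-th powers lie in a space of dimension $\binom{\ell+2}2$, which gives part (2). ∎
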